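# The PL Condition Hides Convexity: What Stagewise Training Can and Cannot Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polyak-Łojasiewicz (PL) condition is a standard hypothesis for bounding the testing error of stagewise SGD and other algorithms on non-convex losses. It is regarded as much weaker than strong convexity, and it gives dimension-free bounds in terms of $\Gamma/n$. Here $n$ is the sample size and $\Gamma=G^2/\mu$ is the squared Lipschitz constant over the PL constant. *But it has not been known which learning problems can satisfy it.*

This paper studies the question for the usual form of the hypothesis, in which every training set of size $n$ satisfies it. We prove that quadratic growth, a consequence of PL, already forces a strong Jensen inequality on all examples at once, with an optimal error $O(\Gamma/n)$. We then determine the smallest $\Gamma$ with which a given class of classifiers can be learned. Under quadratic growth it is the Littlestone dimension, up to a factor $\log n$. Under PL, for any architecture trained with a supervised loss from zero output, it is the squared margin complexity, as for convex losses. In fact, a perceptron on the initial tangent features attains the testing error bound that the theory gives the network. Finally, an auxiliary loss breaks this barrier: we construct a smooth loss that satisfies PL on every training set with a $\Gamma$ exponentially smaller than that of any convex loss for the same task.

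## 1. Introduction

We study predictive models learned by minimizing an empirical risk
$$
\min_{w\in\Omega}F_S(w):=\frac1n\sum_{i=1}^n f(w,z_i),
$$
where the examples in $S=(z_1,\dots,z_n)$ are drawn independently from a distribution $P$ with support $Z$. In deep learning this is usually done by stagewise SGD, which keeps the step size constant within a stage and shrinks it geometrically between stages.

Yuan, Yan, Jin and Yang (2018) analyzed the testing error of this strategy under the PL condition. For convex losses, they obtained an excess risk of $\tilde O(1/(n\mu))$. For one-point quasi-convex and weakly convex objectives, they obtained $O(1/\sqrt{n\mu})$. They also noted that quadratic growth can replace PL in their analysis, and quadratic growth is what their experiments measure. Related hypotheses underlie the generalization bounds of Charles and Papailiopoulos (2018), Lei and Ying (2021) and Vary et al. (2026).

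These bounds involve neither the dimension nor the norm of the model, and they appear to reach well beyond convex learning. However, the hypothesis concerns a whole family of functions, one for each training set, and all are built from the same loss. It is therefore unclear how much non-convexity it permits. In particular, one would like to know whether the theory covers any task that a convex method could not learn equally well.

### 1.1 Our Contributions

Our first result is structural. If every training set of size $n$ has quadratic growth, then every mixture of models is matched by a single model on every example, up to an error $2\Gamma/n$ (Theorem 3). This needs neither smoothness nor a unique minimizer.

Our main results measure the power of each hypothesis. For a class $\mathcal H$ of binary classifiers, we ask for the smallest $\Gamma$ over all models that represent $\mathcal H$, in any dimension. Up to absolute constants, and in the informative range $\Gamma\le n/16$, the answers are as follows.

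| Hypothesis on every training set | Smallest $\Gamma$ | Theorem |
|---|---|---|
| Convex loss with quadratic growth | squared margin complexity | 7 |
| PL, supervised loss, any architecture | squared margin complexity | 7 |
| PL, arbitrary loss | between the adjacent rows, exponentially separated from each | 8, 9 |
| Quadratic growth, arbitrary loss | Littlestone dimension, up to a factor $\log n$ | 4 |

It is well known that networks in the kernel regime satisfy PL. The second row is a converse: with a supervised loss, PL certifies nothing beyond large-margin learning. Theorem 6 gives a version for noisy data. The third row shows that the limitation comes from the form of the loss, since an auxiliary term can remove it.

### 1.2 Other related works on the PL condition

Liu, Zhu and Belkin (2022) and Frei and Gu (2021) derive PL-type inequalities from tangent kernels and margins. Fatkhullin, He and Hu (2024) assume a hidden convex structure and derive convergence rates from it. Our implications run in the opposite direction. Boumal, Criscitiello and Rebjock (2026) describe the structure of a single smooth PL function, whereas our results come from the interaction between training sets.

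The closest earlier conclusions are those of Malach et al. (2021) and Karchmer and Malach (2025). They relate successful gradient descent to an edge for the tangent kernel, or to approximation by polynomially many random features. They do not consider landscape conditions.

Several of our tools are classical.

- The extremal sample in Theorem 3 resembles the coreset argument of Clarkson (2010). A qualitative relative is the minimax theorem of König (1992).
- Theorem 5 is a quantitative, finite-sample form of the characterization of jointly invex functions (Martínez-Legaz, 2009). It is also related to the equivalence of weak learnability and margins (Shalev-Shwartz and Singer, 2008).
- Lemma 2 follows the martingale method of Pisier (1975) and Srebro, Sridharan and Tewari (2011); see also Gatmiry, Schneider and Jegelka (2024).
- Lemma 3 adapts the weights in the tree embedding of Bourgain (1986).
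- Theorem 8 uses the orthogonality argument of Shalev-Shwartz, Shamir and Shammah (2017). The class in Theorem 9 is related to the lines over finite fields of Feldman (2017), and we bound its margin by the spectral method of Forster (2002).

## 2. Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean norm, $e_x$ for a standard basis vector, and $c,C$ for positive absolute constants. The set $Z$ is finite, and no bound depends on its size. The domain $\Omega\subseteq\mathbb R^d$ is closed. For a distribution $p$ on $Z$, let $F_p(w)=\mathbb E_{z\sim p}f(w,z)$. The **testing error** is $F=F_P$. The minimum of $F_S$ is $F_S^*$, and its set of minimizers is $W_S$.

**Assumption 1.** The loss is continuous in $w$, and each $W_S$ is nonempty. For all $z,z'\in Z$, the difference $f(\cdot,z)-f(\cdot,z')$ is $G$-Lipschitz. Where gradients are used, they exist and satisfy $\|\nabla f(w,z)-\nabla f(w,z')\|\le G$.

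This assumption is in force throughout. We set $\Gamma=G^2/\mu$ and consider two conditions, each required for all $S\in Z^n$ and $w\in\Omega$:
$$
2\mu\,(F_S(w)-F_S^*)\le\|\nabla F_S(w)\|^2, \tag{PL}
$$
$$
F_S(w)-F_S^*\ge\frac\mu2\operatorname{dist}(w,W_S)^2. \tag{QG}
$$
For smooth losses on $\mathbb R^d$, PL implies quadratic growth (QG) with the same $\mu$ (Karimi, Nutini and Schmidt, 2016).

**Remark 1:** Only one sample size $n$ is involved. Since $Z$ is the support of $P$, holding for all $S$ is the same as holding almost surely. This is how Yuan et al. use the condition when they average over $S$. Bounding only differences of losses allows regularizers such as weight decay on an unbounded domain.

Let $X$ be finite, and let $\mathcal H\subseteq\{\pm1\}^X$ have at least two elements.

**Definition 1.** A *model for $\mathcal H$* is a loss $f\ge0$ with $\Omega=\mathbb R^d$ and $Z=X\times\{\pm1\}$ such that:

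1. $f(w,(x,1))+f(w,(x,-1))\ge1$ for all $w$ and $x$;
2. each $h\in\mathcal H$ has a parameter $w_h$ with $f(w_h,(x,h(x)))\le1/4$ for all $x$;
3. some $w_0$ has $f(w_0,z)\le2$ for all $z$.

The first property says that $f$ bounds the error probability of a randomized prediction. The second says that the model represents the class.

We use two classical measures of complexity.

- The **margin complexity** $\operatorname{mc}(\mathcal H)$ is the least $B$ for which there are vectors $\|\phi(x)\|\le1$ and $\|v_h\|\le B$ with $h(x)\langle v_h,\phi(x)\rangle\ge1$ for all $h,x$. It is the inverse margin of the best kernel.
- The **Littlestone dimension** $\operatorname{Ldim}(\mathcal H)$ is the largest depth of a complete binary tree, with points of $X$ at the internal nodes and labels $\pm1$ on the two outgoing edges, in which every path is consistent with some $h\in\mathcal H$. It is the optimal online mistake bound (Littlestone, 1988).

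## 3. Review: Testing Error under the PL Condition

We first recall the guarantees whose scope we want to determine. The optimization error is controlled by the following standard result.

**Theorem 1** (Karimi, Nutini and Schmidt, 2016, 2026). *Let $J$ be $L$-smooth and $\mu$-PL on $\mathbb R^d$. SGD with step size $\eta\le1/L$ and unbiased gradients of variance at most $G^2$ satisfies*
$$
\mathbb E[J(w_T)-J^*]\le(1-\eta\mu)^T(J(w_0)-J^*)+\frac{\eta LG^2}{2\mu}.
$$

Halving the step size in stages therefore reduces an initial error $\epsilon_0$ to $\epsilon$ in $O\big(\frac L\mu\log\frac{\epsilon_0}\epsilon+\frac{LG^2}{\mu^2\epsilon}\big)$ iterations. For the generalization error, we use the following lemma. All lemmas are proved in the appendix.

**Lemma 1.** *Suppose QG holds and $S,S'$ differ in at most $k$ positions. Every $w\in W_S$ satisfies $F_{S'}(w)-F_{S'}^*\le2\Gamma k^2/n^2$.*

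**Theorem 2.** *Under QG, any choice of $w_S\in W_S$ satisfies $\mathbb E F(w_S)\le\mathbb E F_S^*+2\Gamma/n$.*

**Remark 2:** Lei and Ying (2021) proved a bound of this order for smooth PL losses. We record it as a benchmark.

*Proof.* Obtain $S'$ by replacing $z_i$ with an independent example $z$. Lemma 1 gives
$$
f(w_S,z)-f(w_S,z_i)\le n(F_{S'}^*-F_S^*)+2\Gamma/n.
$$
The samples $S$ and $S'$ have the same law. Take expectations and average over $i$. ∎

## 4. Hidden Convexity under Quadratic Growth

### 4.1 A Strong Jensen Inequality

For a strongly convex loss, the average of several parameters is at least as good as their mixture on every example, with a gain that is quadratic in their spread. We show that QG forces this property as well. An empirical risk minimizer takes the place of the average.

**Theorem 3.** *Suppose QG holds. For every finitely supported distribution $\nu$ on $\Omega$, there is a sample $S\in Z^n$ such that every $\bar w\in W_S$ satisfies*
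$$
f(\bar w,z)\le\mathbb E_{u\sim\nu}\Big[f(u,z)-\frac\mu2\operatorname{dist}(u,W_S)^2\Big]+\frac{2\Gamma}n\qquad\text{for all }z\in Z.
$$

**Remark 3:** Measure the non-convexity of a loss by
$$
\Delta=\sup_\nu\,\inf_{w}\,\max_z\big[f(w,z)-\mathbb E_\nu f(u,z)\big],
$$
which does not depend on the parameterization. Theorem 3 gives $2\Gamma/n\ge\Delta$. For a fixed loss with $\Delta>0$, the best QG constant is thus $O(1/n)$, and the error term in Theorem 2 does not tend to zero.

**Remark 4:** The error term is optimal up to a constant. Take $\Omega=Z=\{\pm1\}$, $f(w,z)=wz$ and odd $n$. Then $G=2$, $\mu=1/n$ and $\Delta=1=\Gamma/(4n)$.

*Proof.* Let $g(w,z)=f(w,z)-\mathbb E_\nu f(u,z)$ and $V(S)=\min_w\sum_i g(w,z_i)$. This minimum is attained exactly on $W_S$. Choose $S\in Z^n$ to **maximize** $V$, and fix $\bar w\in W_S$ and $z\in Z$.

Let $S'$ replace $z_i$ by $z$. By Lemma 1 and the choice of $S$,
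$$
V(S)+g(\bar w,z)-g(\bar w,z_i)\le V(S')+\frac{2\Gamma}n\le V(S)+\frac{2\Gamma}n .
$$
Averaging over $i$ gives $g(\bar w,z)\le V(S)/n+2\Gamma/n$. Finally, QG gives
$$
\frac{V(S)}n=-\mathbb E_\nu[F_S(u)-F_S^*]\le-\frac\mu2\,\mathbb E_\nu\operatorname{dist}(u,W_S)^2. \qquad∎
$$

### 4.2 The Classes That Can Be Learned

**Theorem 4.** *Let $D=\operatorname{Ldim}(\mathcal H)$.*

*(i) If a model for $\mathcal H$ satisfies QG with $\Gamma\le n/16$, then $D\le3+64\Gamma$.*

*(ii) For every $n$, some model for $\mathcal H$ satisfies QG with $\Gamma\le CD\log(2n)$.*

**Remark 5:** Thresholds on $N$ points have VC dimension one and Littlestone dimension about $\log_2N$. Hence no model, smooth or not, gives an informative QG bound for them that is independent of $N$.

Part (ii) needs two lemmas. The first supplies a strongly convex problem in a non-Euclidean norm. The second transfers an arbitrary finite geometry to Euclidean space by giving each point many copies.

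**Lemma 2.** *There is a lower semicontinuous function $R:\operatorname{conv}\mathcal H\to[0,1/8]$ with*
$$
R\Big(\frac{u+v}2\Big)\le\frac{R(u)+R(v)}2-\frac cD\|u-v\|_\infty^2 .
$$

**Lemma 3.** *Let $(V,\varrho)$ be a finite metric space with integer distances at most $M$, where $M\ge2$. There are a finite Euclidean set $Y$ and a surjection $\pi:Y\to V$ such that:*

*(a) $\varrho(\pi\omega,\pi\omega')\le6\|\omega-\omega'\|$ for all $\omega,\omega'\in Y$;*

*(b) $\operatorname{dist}(\omega,\pi^{-1}(a))\le C\sqrt{\log M}\,\varrho(\pi\omega,a)$ for all $\omega\in Y$ and $a\in V$.*

*Proof of Theorem 4.* (i) Put $k=\min\{n,\lfloor n/(16\Gamma)\rfloor\}\ge1$. We walk down a tree that witnesses $D$ and maintain a sample $S$ of labeled examples from the current path. Definition 1 then ensures $0\le F_S^*\le1/4$. Initially, $S$ consists of $n$ copies of the root with label $1$.

Take $w\in W_S$. At the next node $x$, choose a label $y$ with $f(w,(x,y))\ge1/2$. Obtain $S'$ by replacing the $k$ examples of smallest loss at $w$ with $(x,y)$. The removed losses sum to at most $k/4$, so Lemma 1 gives
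$$
nF_{S'}^*\ge nF_S^*+\frac k4-\frac{2\Gamma k^2}n\ge nF_S^*+\frac k8 .
$$
After $D-1$ steps we obtain $(D-1)k/8\le n/4$. Since $k\ge\min\{n,n/(32\Gamma)\}$, the claim follows.

(ii) For each empirical distribution $p$ of $n$ examples, let $u_p$ minimize $\mathbb E_p[(1-yu(x))/2]+R(u)$ over $\operatorname{conv}\mathcal H$. Let $V$ consist of the pairs $(u_p,p)$ and the pairs $(h,0)$ with $h\in\mathcal H$. For $a=(u_a,p_a)\in V$, define
$$
g(a,z)=\frac{1-yu_a(x)}2+\frac{\|p_a-e_z\|^2}{16},\qquad f(a,z)=g(a,z)+R(u_a).
$$
This loss is nonnegative and has the three properties in Definition 1, with $(h,0)$ representing $h$.

Set $\delta(a,b)=\|u_a-u_b\|_\infty+\|p_a-p_b\|$ and $\varrho=\lceil n\delta\rceil$. Then $\varrho$ is a metric bounded by $4n$, and $|g(a,z)-g(b,z)|\le\varrho(a,b)/n$.

Suppose $S$ has empirical distribution $p$, and put $b=(u_p,p)$. Every $a\ne b$ has $\|p_a-p\|\ge1/n$, so $\varrho(a,b)\le2n\delta(a,b)$. Lemma 2 and the optimality of $u_p$ give
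$$
F_S(a)-F_S(b)\ge\frac cD\|u_a-u_p\|_\infty^2+\frac{\|p_a-p\|^2}{16}\ge\frac{c'}{Dn^2}\varrho(a,b)^2.
$$
Apply Lemma 3 and regard $f,g,R$ as functions on $Y$ through $\pi$. By (a), $g$ is $G_0$-Lipschitz with $G_0=6/n$. By (b), QG holds on $Y$ with $\mu=c/(Dn^2\log(2n))$.

It remains to extend the loss to the whole space. Define
$$
\tilde f(w,z)=\min_{\omega\in Y}\big[g(\omega,z)+G_0\|w-\omega\|\big]+\min_{\omega\in Y}\big[R(\omega)+\Lambda\|w-\omega\|+\mu\|w-\omega\|^2\big],
$$
where $\Lambda\ge G_0$ is large enough that $\tilde f=f$ on $Y$. Differences of these losses are $2G_0$-Lipschitz. If $\omega$ attains the second minimum, then
$$
\tilde f(w,z)\ge f(\omega,z)+\mu\|w-\omega\|^2\qquad\text{for all }z.
$$
Hence $\tilde f$ is a model for $\mathcal H$, it has the same empirical minimizers, and it satisfies QG with constant $\mu/2$. Its ratio is $8G_0^2/\mu=O(D\log(2n))$. ∎

## 5. Hidden Linearity under the PL Condition

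### 5.1 A Common Tangent Inequality

The PL condition also controls gradients. It yields the first-order inequality of strong convexity, with $u-w$ replaced by a vector that does not depend on the example.

**Theorem 5.** *Suppose the PL inequality holds at a single point $w$ for every $S\in Z^n$. For each $u\in\Omega$, there is a vector $\xi$ such that*
$$
f(u,z)\ge f(w,z)+\langle\nabla f(w,z),\xi\rangle+\frac\mu2\|\xi\|^2-\frac\Gamma{4n}\qquad\text{for all }z\in Z. \tag{1}
$$

**Remark 6:** Averaging (1) over a sample and minimizing over $\xi$ recovers PL at $w$, up to an additive error $\Gamma/(4n)$ in the objective gap. The two statements are therefore equivalent up to this error.

*Proof.* Let $p$ be a distribution on $Z$, and draw $S\sim p^n$. The variance of $\nabla f(w,z)$ is half the expected squared distance between two independent copies, so it is at most $G^2/2$. Thus
$$
F_p(w)-F_p(u)\le\mathbb E[F_S(w)-F_S^*]\le\frac{\|\nabla F_p(w)\|^2}{2\mu}+\frac\Gamma{4n}. \tag{2}
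$$
Consider the function $F_p(w)-F_p(u)+\langle\nabla F_p(w),\xi\rangle+\frac\mu2\|\xi\|^2$. It is affine in $p$ and strongly convex in $\xi$. By (2), its minimum over $\xi$ is at most $\Gamma/(4n)$ for every $p$. The minimax theorem provides one $\xi$ that works for all $p$, and point masses give (1). ∎

### 5.2 Testing Error of the Tangent Kernel

**Definition 2.** A loss is *supervised* if
$$
f(w,(x,y))=\ell(yN_w(x))+\mathcal R(w),
$$
where $\ell\ge0$ is nonincreasing with $\ell'(0)<0$, and $\mathcal R\ge0$. We also require an initial point $w_0\in\Omega$ at which the network $N_w$ is differentiable, with $N_{w_0}=0$, $\mathcal R(w_0)=0$ and $\nabla\mathcal R(w_0)=0$.

The architecture is arbitrary. A zero initial output can be obtained, for example, by subtracting two identically initialized networks. Define the tangent features $\phi(x)=|\ell'(0)|\nabla_wN_{w_0}(x)$, so that $\nabla f(w_0,z)=-y\phi(x)$.

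**Algorithm 1 (tangent perceptron).** Set $v_1=0$. For $i=1,\dots,n$, put $v_{i+1}=v_i+y_i\phi(x_i)$ if $y_i\langle v_i,\phi(x_i)\rangle\le0$, and $v_{i+1}=v_i$ otherwise. Return $\hat v=v_I$, with $I$ uniform on $\{1,\dots,n\}$.

**Theorem 6.** *Let the loss be supervised, with $\|\phi(x)\|\le G$. If the PL inequality holds at $w_0$ for every $S\in Z^n$, then*
$$
\mathbb E\,P\big(y\langle\hat v,\phi(x)\rangle\le0\big)\le\frac1{\ell(0)}\Big(\inf_{u\in\Omega}F(u)+\frac\Gamma n\Big).
$$

**Remark 7:** The classification error of a network is at most $F(w)/\ell(0)$. Theorem 6 thus matches, up to the constant in $\Gamma/n$, what Theorem 2 guarantees for a fully trained network. The infimum is over the nonlinear network, however far $u$ is from $w_0$.

**Remark 8:** With a supervised loss, both non-convex classes of Yuan et al. are covered, because both assume PL. If only one-point $\theta$-quasi-convexity and quadratic growth around the same minimizer are assumed, Cauchy–Schwarz gives PL with constant $\theta^2\mu/4$. The perceptron then needs $O(G^2/(\theta^2\mu\epsilon))$ examples for an excess term $\epsilon$. This is their iteration complexity for reaching training error $\epsilon$.

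*Proof.* Let $M$ be the number of updates. As in the argument of Novikoff (1962), each update increases $\|v_i\|^2$ by at most $G^2$, so $\|v_{n+1}\|^2\le MG^2$.

If $M>0$, let $p$ be the empirical distribution of the examples that caused updates. Then $F_p(w_0)=\ell(0)$ and $\nabla F_p(w_0)=-v_{n+1}/M$. Multiplying (2) by $M\le n$ and using $f\ge0$ gives
$$
M\ell(0)\le\sum_{i=1}^nf(u,z_i)+\frac\Gamma2+\frac\Gamma4\qquad\text{for every }u\in\Omega.
$$
This also holds if $M=0$. Since $v_i$ is independent of $z_i$, the left side of the theorem equals $\mathbb EM/n$. ∎

### 5.3 Putting the Results Together

We can now show that supervised PL models and convex models have the same power.

**Theorem 7.** *Consider a model for $\mathcal H$ with $\Gamma\le n/16$.*

*(i) If it is supervised and satisfies PL, then $\operatorname{mc}(\mathcal H)^2\le\Gamma$.*

*(ii) If it is convex in $w$ and satisfies QG, then $\operatorname{mc}(\mathcal H)^2\le\max\{4,256\Gamma\}$.*

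*Conversely, every $\mathcal H$ has a smooth, strongly convex, supervised model with $\Gamma\le36\operatorname{mc}(\mathcal H)^2$.*

*Proof.* (i) Definition 1 gives $\ell(0)\ge1/2$. Comparing the gradients for the two labels gives $\|\phi(x)\|\le G/2$. Apply (1) with $w=w_0$ and $u=w_h$. For all $x$,
$$
h(x)\langle\xi,\phi(x)\rangle\ge\frac18+\frac\mu2\|\xi\|^2\ge\frac{\sqrt\mu}2\|\xi\|.
$$
In particular $\xi\ne0$. The vectors $2\phi(x)/G$ and $\sqrt\Gamma\,\xi/\|\xi\|$ witness the claim.

(ii) Apply Theorem 3 to the point mass at $w_h$. It gives a sample all of whose minimizers have loss at most $3/8$ on every example $(x,h(x))$. By QG and $f(w_0,\cdot)\le2$, one of these minimizers $w_h'$ lies within $B=\max\{2/\sqrt\mu,1/(4G)\}$ of $w_0$.

Consider the compact convex sets
$$
A_x^{\pm}=\{w:\|w-w_0\|\le B,\ f(w,(x,\pm1))\le3/8\}.
$$
The function $f(\cdot,(x,-1))-f(\cdot,(x,1))$ is at least $1/4$ on $A_x^+$ and at most $-1/4$ on $A_x^-$. The two sets are therefore at distance at least $1/(2G)$. So there are $\|a_x\|\le1$ and $|b_x|\le B$ with
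$$
\pm\big(\langle a_x,w-w_0\rangle-b_x\big)\ge\frac1{4G}\quad\text{on }A_x^\pm.
$$
If one set is empty, take $a_x=0$ and $|b_x|=B$. The vectors $(a_x,-b_x/B)/\sqrt2$ and $4\sqrt2\,G\,(w_h'-w_0,B)$ show that $\operatorname{mc}(\mathcal H)\le8GB$.

For the converse, take $\phi$ and $v_h$ from the definition of $\operatorname{mc}(\mathcal H)$, and let
$$
f(w,z)=\tfrac12\log_2\big(1+e^{-y\langle w,\phi(x)\rangle}\big)+\tfrac\mu2\|w\|^2,\qquad\mu=\frac1{16\operatorname{mc}(\mathcal H)^2}.
$$
Definition 1 holds with $w_0=0$ and $w_h=2v_h$, and we may take $G=3/2$. ∎

## 6. PL Models with General Losses

### 6.1 PL Is Exponentially More Restrictive Than Quadratic Growth

**Theorem 8.** *Let $\mathcal H$ consist of the parities on $\{\pm1\}^r$ and their negations. It has a QG model with $\Gamma=O(r\log(2n))$. Every PL model for it with $\Gamma\le n/2$ has $\Gamma\ge2^r$.*

*Proof.* The first claim follows from Theorem 4, since $\operatorname{Ldim}(\mathcal H)\le\log_2|\mathcal H|=r+1$.

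For the second, let $x$ be uniform. Write $F_0$ for the risk under random labels and $F_h$ for the risk under labels $h(x)$. Then $F_0\ge1/2$ and $F_h=F_0+\mathbb E_x[h(x)g(\cdot,x)]$, where
$$
g(w,x)=\tfrac12\big[f(w,(x,1))-f(w,(x,-1))\big].
$$
As $F_0$ is bounded below, for each $\delta>0$ there is a point $w$ with $\|\nabla F_0(w)\|\le\delta$. By Parseval's identity, some parity $h$ satisfies $\|\mathbb E_x[h(x)\nabla g(w,x)]\|\le2^{-r/2}G/2$. Choose its sign so that $F_h(w)\ge1/2$. Applying (2) with $u=w_h$ and letting $\delta\to0$ gives $1/4\le2^{-r}\Gamma/8+\Gamma/(4n)$. ∎

### 6.2 PL Is Exponentially More Powerful Than Convexity

**Theorem 9.** *For every $r\ge1$, there is a class $\mathcal H$ with $\operatorname{mc}(\mathcal H)^2\ge c\,4^r/r^3$ that has a model with the following properties. Each loss is $O(r^2)$-smooth, $G=O(1)$, and for every distribution $p$ the risk $F_p$ satisfies the PL inequality on the whole space with $\mu\ge c/r^8$.*

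**Remark 9:** By Theorem 1, one pass of stagewise SGD over $\operatorname{poly}(r)/\epsilon$ examples reaches excess testing error $\epsilon$ for this model. By Theorem 7, convex QG models and supervised PL models for the class require $\Gamma=\Omega(\min\{n,4^r/r^3\})$ for large $r$. The comparison concerns examples and iterations; the dimension of our model is exponential.

**The class.** Let $Q=\binom{2r}r$ and choose a prime $q\in[Q,2Q]$. Let $X$ be the set of polynomials of degree at most $r$ over $\mathbb F_q$. The *attributes* of $x\in X$ are the $2r$ pairs $(j,x(j))$ with $1\le j\le2r$.

A *context* $\gamma$ is a set of $r$ attributes with distinct first entries. Let $X_\gamma$ be the set of the $q$ polynomials having all of them. One further attribute leaves at most one member of $X_\gamma$. The class contains one classifier $h_\gamma$ for each context, equal to $-1$ outside $X_\gamma$.

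**Lemma 4.** *The values of $h_\gamma$ on $X_\gamma$ can be chosen so that $\operatorname{mc}(\mathcal H)^2\ge c\,4^r/r^3$.*

**The model.** The parameter is $w=(m,b)$ with $b=(v,t)\in\mathbb R^X\times\mathbb R$. An auxiliary loss makes $m$ track the attributes of the positive examples, and $m$ selects a context. The scalar $t$ weights the classifier of that context, while $v$ memorizes frequent points. The design ensures that $v$ takes over before the context becomes ambiguous.

The vector $m$ has a coordinate $m_0$ and a coordinate $m_k$ for each possible attribute $k$. Let $\psi(x,-1)=0$ and $\psi(x,1)=e_0+\sum_ke_k$, where the sum is over the attributes of $x$. Define convex sets and gates by
$$
B_\gamma=\{m:\ m_0-m_k\le0.01\text{ for }k\in\gamma,\ \ m_0-m_k\ge0.05\text{ for }k\notin\gamma\},
$$
$$
\chi_\gamma(m)=\big(1-10^4\operatorname{dist}(m,B_\gamma)^2\big)_+^2.
$$
Distinct sets $B_\gamma$ are at distance at least $0.04/\sqrt2>0.02$, so the gates have disjoint supports. Their gradients are bounded and Lipschitz, with absolute constants.

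Set $\rho(m,z)=\sum_\gamma\chi_\gamma(m)\rho_\gamma(z)$, where
$$
\rho_\gamma(x,y)=\begin{cases}0.85,&y=h_\gamma(x)=1,\\-0.1,&y=h_\gamma(x)=-1,\\-100,&y\ne h_\gamma(x).\end{cases}
$$
Fix a bounded, 1-Lipschitz function $\tau$ with bounded second derivative and $\tau(t)=t$ on $[-2,2]$. Put $\lambda=1/(100r)$ and $A=C_1r^2$, where $C_1$ is a sufficiently large absolute constant. With $K=\{(v,t):v\ge0,\ \|v\|+t\le1\}$, define
$$
R(b)=\lambda\|b\|^2+A\operatorname{dist}(b,K)^2+A\operatorname{dist}(t,[0,1])^2,
$$
$$
f(w,z)=0.05+\mathbf 1\{y=1\}-yv_x-\tau(t)\rho(m,z)+R(b)+\lambda\|m-\psi(z)\|^2. \tag{3}
$$

**Lemma 5.** *The loss (3) is an $O(r^2)$-smooth model for $\mathcal H$ with $G=O(1)$.*

Fix a distribution $p$, and write $\bar m=\mathbb E_p\psi(z)$, $\bar v=\mathbb E_p[ye_x]$ and $\bar\rho_\gamma=\mathbb E_p\rho_\gamma(z)$. Up to an additive constant,
$$
F_p(m,b)=\lambda\|m-\bar m\|^2+J_{s(m)}(b),
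$$
where
$$
J_s(b)=R(b)-\langle\bar v,v\rangle-s\tau(t),\qquad s(m)=\sum_\gamma\bar\rho_\gamma\chi_\gamma(m).
$$
We write $t_\pm=\max\{\pm t,0\}$.

**Lemma 6.** *For $|s|\le100$, the function $J_s$ is $2\lambda$-strongly convex. Its minimizer $b(s)=(v(s),t(s))$ has the following properties.*

*(a) The map $s\mapsto b(s)$ is $1/(2\lambda)$-Lipschitz, and $\|b(s)\|\le2$.*

*(b) The map $s\mapsto t(s)_-$ is $1/(2A)$-Lipschitz and bounded by $C/\sqrt A$.*

*(c) If $t(s)>0$, then $s>0$ and $s\ge\bar v_x-0.04$ for every $x$.*

*Proof of Theorem 9.* By Lemmas 4 and 5, only the PL inequality remains to be proved.

*Step 1: a context receives positive weight only if $\bar m$ lies in its set.* Suppose $t(s(m))>0$. By Lemma 6(c), $s(m)>0$. So exactly one gate $\gamma$ is nonzero at $m$, and $\bar\rho_\gamma\ge s(m)>0$. We claim that $\bar m\in B_\gamma$.

Let $\alpha$ be the probability that $y=h_\gamma(x)=1$, and let $\varepsilon$ be the probability that $y\ne h_\gamma(x)$. Then
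$$
0<\bar\rho_\gamma\le\min\{0.85-100\varepsilon,\ 0.95\alpha-0.1\},
$$
so $\varepsilon<0.01$ and $\alpha>0.1$.

The number $\bar m_0-\bar m_k$ is the probability of a positive example that lacks attribute $k$. For $k\in\gamma$, every such example is misclassified by $h_\gamma$. Hence $\bar m_0-\bar m_k<0.01$.

Now suppose that $\bar m_0-\bar m_k<0.05$ for some $k\notin\gamma$. The correctly classified positive examples with attribute $k$ then have probability at least $\alpha-0.05>0$. They all lie at one point $x$, and $(x,-1)$ is misclassified. Thus $\bar v_x\ge\alpha-0.06$. Lemma 6(c) gives
$$
s(m)\ge\alpha-0.1>0.95\alpha-0.1\ge s(m),
$$
a contradiction. This proves the claim.

The vector $-\nabla\chi_\gamma(m)$ is a nonnegative multiple of $m-\Pi_{B_\gamma}m$, where $\Pi$ denotes projection. Since $B_\gamma$ is convex and contains $\bar m$, we obtain
$$
-t(s(m))_+\,\langle\nabla s(m),m-\bar m\rangle\ge0\qquad\text{for all }m. \tag{4}
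$$

*Step 2: the gradient after minimizing over $b$.* Define
$$
\Xi(m)=\nabla_mF_p\big(m,b(s(m))\big)=2\lambda(m-\bar m)+E(m)-t(s(m))_+\nabla s(m),
$$
where $E(m)=t(s(m))_-\nabla s(m)$. By Lemma 6(b), $E$ has Lipschitz constant at most $C/\sqrt A\le\lambda$. We show that $\Xi$ has a zero $m^*$ with
$$
\langle\Xi(m),m-m^*\rangle\ge\lambda\|m-m^*\|^2\qquad\text{for all }m. \tag{5}
$$

If $\bar m$ belongs to some $B_\gamma$, then $\nabla s(\bar m)=0$, and hence $E(\bar m)=\Xi(\bar m)=0$. Inequality (4) gives (5) with $m^*=\bar m$.

Otherwise, Step 1 shows that $t(s(m))_+$ vanishes identically. Then (5) holds at the fixed point $m^*$ of the contraction $m\mapsto\bar m-E(m)/(2\lambda)$.

*Step 3: the PL inequality.* The point $w^*=(m^*,b(s(m^*)))$ is stationary. For any $w=(m,b)$, strong convexity gives $\|b-b(s(m))\|\le\|\nabla F_p(w)\|/(2\lambda)$. It follows that
$$
\|\Xi(m)\|\le\|\nabla F_p(w)\|+C\|b-b(s(m))\|\le Cr\|\nabla F_p(w)\|.
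$$
By (5), $\|m-m^*\|\le Cr^2\|\nabla F_p(w)\|$. Lemma 6(a) then gives $\|w-w^*\|\le Cr^3\|\nabla F_p(w)\|$.

Thus $w^*$ is the only stationary point of the coercive function $F_p$, and so it is the minimizer. By smoothness,
$$
F_p(w)-F_p(w^*)\le Cr^2\|w-w^*\|^2\le Cr^8\|\nabla F_p(w)\|^2. \qquad∎
$$

## 7. Conclusion

We have shown that quadratic growth on every training set forces a hidden strong convexity of the loss class. The classifiers it can learn are characterized by the Littlestone dimension, up to a logarithmic factor. With a supervised loss, the PL condition has exactly the power of large-margin kernel methods. With an auxiliary loss, it can be exponentially more powerful than Euclidean convexity.

Two questions remain open. For general PL losses we have separations on both sides but no exact characterization. Our results also do not cover a PL condition that holds only with high probability under one fixed distribution.

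## A. Proofs of Sections 3 and 4

### A1. Proof of Lemma 1

Let $w'$ be a nearest point of $W_{S'}$ to $w$. The function $F_{S'}-F_S$ is $(kG/n)$-Lipschitz, and $F_S(w)\le F_S(w')$. Therefore
$$
\frac\mu2\|w-w'\|^2\le F_{S'}(w)-F_{S'}(w')\le\frac{kG}n\|w-w'\|.
$$
This gives $\|w-w'\|\le2kG/(\mu n)$. Substitute this bound on the right. ∎

### A2. Proof of Lemma 2

We use the following theorem of Alon et al. (2021). Let $\sigma_t$ be independent uniform signs, and let $x_t\in X$ depend only on $\sigma_1,\dots,\sigma_{t-1}$. Then, for an absolute constant $C_0$,
$$
\mathbb E\max_{h\in\mathcal H}\sum_{t=1}^T\sigma_th(x_t)\le C_0\sqrt{DT}. \tag{6}
$$

For $a\in\mathbb R^X$, let $\Psi_0(a)=\max_h\langle a,h\rangle$. Put $\kappa=8C_0^2D$ and $s=1/(8C_0\sqrt{DT})$. Define
$$
\Psi_s(a)=\sup\ \mathbb E\Big[\Psi_0\Big(a+s\sum_{t\le N}\sigma_te_{x_t}\Big)-\kappa s^2N\Big],
$$
where the supremum is over such sequences $x_t$ and bounded stopping times $N$. This function is convex, 1-Lipschitz in $\ell_1$, and at least $\Psi_0$.

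To bound it above, split time into blocks of length $T$ and use the subadditivity of $\Psi_0$. By Jensen's inequality, completing an interrupted block cannot decrease its expected contribution. By (6), each block that starts contributes at most $1/8$ in conditional expectation. At most $1+N/T$ blocks start, and $\kappa s^2T=1/8$. Hence $\Psi_s\le\Psi_0+1/8$.

Taking one step at $x$ and then continuing nearly optimally gives
$$
\tfrac12\big[\Psi_s(a+se_x)+\Psi_s(a-se_x)\big]\le\Psi_s(a)+\kappa s^2.
$$
Thus $j\mapsto\Psi_s(a+jse_x)-\kappa s^2j^2$ is concave on the integers. As $T\to\infty$, a subsequence of the $\Psi_s$ converges locally uniformly. The limit $\Psi$ satisfies $\Psi_0\le\Psi\le\Psi_0+1/8$, and it satisfies the last display for every real $s$.

Let $R=\Psi^*+1/8$, where $\Psi^*$ is the convex conjugate. Since $\Psi_0^*=0$ on $\operatorname{conv}\mathcal H$, we have $0\le R\le1/8$ there. Testing $\Psi^*(u)$ at $a+se_x$ and $\Psi^*(v)$ at $a-se_x$ gives
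$$
\frac{\Psi^*(u)+\Psi^*(v)}2\ge\Big\langle a,\frac{u+v}2\Big\rangle-\Psi(a)+\frac{s(u(x)-v(x))}2-\kappa s^2.
$$
Maximizing over $a$, $s$ and $x$ proves the lemma, with gain $\|u-v\|_\infty^2/(16\kappa)$. ∎

### A3. Proof of Lemma 3

Join each pair $a,b\in V$ by a new path of length $\varrho(a,b)$. The resulting graph induces the metric $\varrho$ on $V$.

A *state* consists of a time $j$ modulo $N=8M$ and vertices $a_0,\dots,a_{2M}$, with consecutive vertices equal or adjacent. We call $a_0$ its head. With $\alpha_k=\sqrt{\min\{k+1,2M-k\}}$, embed the state as
$$
\Big(Ne^{2\pi\mathrm ij/N},\ \sum_{k=0}^{2M}\alpha_k\,e_{(a_k,\,j-k)}\Big).
$$
Here the first component lies in the plane, and times are read modulo $N$. Let $Y$ be the image of the states with head in $V$, and map each point to its head.

Moving the head to a neighbor $a$ gives the state $(j+1;a,a_0,\dots,a_{2M-1})$. The old basis vectors keep their labels, and their weights change from $\alpha_k$ to $\alpha_{k+1}$. The squared displacement is at most
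$$
C+\sum_{k<2M}(\alpha_{k+1}-\alpha_k)^2=O(\log M).
$$
Following a shortest path proves (b).

For (a), take two states whose heads lie in $V$ at distance $l\in[1,M]$. Let $o\in(-N/2,N/2]$ be the second time minus the first. Their first components are at distance at least $4|o|$, which settles the case $|o|\ge l/4$.

Suppose $|o|<l/4$, and let $k<l/4$. The basis vector $e_{(a_k,j-k)}$ could occur in the second state only at index $k'=k+o$. The heads would then be at distance at most $k+k'<l$, which is impossible. The squared distance between the embedded states is therefore at least $\sum_{k<l/4}(k+1)\ge l^2/32$. This proves (a), and it also shows that the map to the head is well defined. ∎

## B. Proofs of Section 6

### B1. Proof of Lemma 4

There are $|X|=q^{r+1}$ points and $N=Qq^r$ contexts. Each context contains $q$ points, and each point lies in $Q\le q$ contexts. Choose the values $h_\gamma(x)$ for $x\in X_\gamma$ as independent uniform signs. Let $H$ be the matrix with these entries and zeros elsewhere.

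For a Rademacher series $\sum_i\sigma_iA_i$ of $d_1\times d_2$ matrices, the expected operator norm is at most $\sqrt{2\varsigma\log(d_1+d_2)}$, where $\varsigma=\max\{\|\sum A_iA_i^\top\|,\|\sum A_i^\top A_i\|\}$ (Tropp, 2015, Theorem 4.1.1). Here $\varsigma=q$, so some choice of signs has $\|H\|\le Cr\sqrt q$.

For any margin representation with $\|v_\gamma\|\le B$,
$$
qN\le\sum_{\gamma,x}H_{\gamma x}\langle v_\gamma,\phi(x)\rangle\le\|H\|\,B\sqrt{N|X|}.
$$
Hence $B^2\ge cQ/r^2\ge c'4^r/r^3$. ∎

### B2. Proof of Lemma 5

The function $\tau(t)\rho(m,z)$ has a bounded and Lipschitz gradient, with absolute constants. The squared distance to a convex set is 2-smooth, and $\lambda\|\psi(z)\|\le1$. These facts give the smoothness bound and $G=O(1)$. Each loss is also coercive.

Let $K_0=K\cap\{t\ge0\}$, which lies in the unit ball. Let $(v',t')$ be the projection of $b$ on $K$. If $t'<0$, then $(v'/(1-t'),0)\in K_0$ is within $2|t'|$ of it, and $|t'|\le\operatorname{dist}(b,K)+\operatorname{dist}(t,[0,1])$. Thus, in all cases,
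$$
\delta:=\operatorname{dist}(b,K_0)\le3\operatorname{dist}(b,K)+3\operatorname{dist}(t,[0,1]),\qquad R(b)\ge A\delta^2/18. \tag{7}
$$

For $b\in K_0$, the expression $\mathbf 1\{y=1\}-yv_x-\tau(t)\rho(m,z)$ is nonnegative, and its sum over the two labels is at least $1$. It is 101-Lipschitz in $b$. For large $A$, we have $0.05-101\delta+A\delta^2/18\ge0$. Hence $f\ge0$, and the first property in Definition 1 holds everywhere.

To represent $h_\gamma$, take $m=e_0+\sum_{k\in\gamma}e_k$, $v=0$ and $t=1$. The loss is $0.2+\lambda(r+1)$ on its positive examples and $0.15+\lambda(r+2)$ on its negative examples. Both are at most $1/4$. Finally, $f(0,z)\le2$. ∎

### B3. Proof of Lemma 6

The function $A\operatorname{dist}(t,[0,1])^2-s\tau(t)$ is convex. Indeed, $\tau$ is linear on $[-2,2]$, and $2A\ge|s\tau''|$ elsewhere. Therefore $J_s$ is $2\lambda$-strongly convex.

Let $\delta=\operatorname{dist}(b(s),K_0)$. From $J_s(b(s))\le J_s(0)=0$ and (7), we get $A\delta^2/18\le101(1+\delta)$. Hence $\delta\le C/\sqrt A\le1$. This gives $\|b(s)\|\le2$ and $t(s)_-\le C/\sqrt A$. The optimality condition is then
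$$
\nabla R(b(s))=(\bar v,s). \tag{8}
$$
Strong convexity of $R$ now gives (a).

The function $R(b)-At_-^2$ is convex. Writing $t=t(s)$ and $t'=t(s')$, monotonicity of its gradient and (8) give
$$
(s-s')(t-t')\ge2A\,|t_--t'_-|\,|t-t'|.
$$
This proves (b).

For (c), let $\zeta$ be $(0,-1)$ or $(e_x,-1)$. The set $K$ is closed under adding nonnegative multiples of $\zeta$, so the distance to $K$ does not increase along $\zeta$. If $t>0$, the distance from $t$ to $[0,1]$ also has nonpositive derivative along $\zeta$. Hence $\langle\nabla R(b),\zeta\rangle\le2\lambda\langle b,\zeta\rangle$ at $b=b(s)$. By (8), the two choices of $\zeta$ give
$$
s\ge2\lambda t>0\qquad\text{and}\qquad\bar v_x-s\le2\lambda(v_x-t)\le4\lambda\le0.04. \qquad∎
$$
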